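\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Limits of stabilization by stirring for layered two-phase flows in a channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the nonlinear Cahn--Hilliard--Navier--Stokes flow in a periodic channel can be driven to a layered equilibrium through its velocity. Our lower bounds hold for every incompressible velocity field tangent to the walls, of any size, and so cover all tangential wall actuators and all body forces. First, every nonconstant layered profile has a waiting time. For an open cone of small initial perturbations, the $L^2$ error cannot be halved before a fixed positive time, as long as the concentration stays bounded and $L^2$-close to the profile. Second, for the single-interface profile and an open interval of interface thicknesses, no control that keeps the concentration uniformly close to the profile makes these perturbations decay faster than a certain exponential rate. Layered data attain this rate with no control. Both results hold for arbitrary periods. Third, a restriction on the thickness is necessary: for thin interfaces, stirring in the interior achieves every exponential rate.
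\end{abstract}

\section{Presentation of the model and the main results}

This paper concerns the limits of feedback stabilization for a binary mixture sheared between two walls. The mixture obeys model H \cite{HH},
\begin{equation}\label{H}
\left\{\begin{array}{l}
\mathbf u_t-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla\Pi=\kappa\mu\nabla\varphi+\mathbf f,\qquad \operatorname{div}\mathbf u=0,\\
\varphi_t+\mathbf u\cdot\nabla\varphi=\rho_0\Delta\mu,\qquad \mu=-\varepsilon\Delta\varphi+\alpha(\varphi^3-\varphi),
\end{array}\right.
\end{equation}
for $0<y<1$. The velocity $\mathbf u$ and the concentration $\varphi$ are periodic in $x$ and $z$, with arbitrary periods, and
\begin{equation}\label{BC}
\mathbf u|_{y=0}=(\mathbf S,0,0),\qquad \mathbf u|_{y=1}=(\mathbf T,0,0),\qquad \varphi_y=(\Delta\varphi)_y=0\ \text{ on both walls}.
\end{equation}
The constants $\nu,\kappa,\rho_0,\varepsilon,\alpha$ are positive. The controls are the wall velocities $\mathbf S,\mathbf T$ and, if allowed, the body force $\mathbf f$. The target is a Poiseuille flow $(U(y),0,0)$ carrying a stationary concentration $\varphi_{tg}(y)$. For the existence theory under shear, see \cite{Bo}.

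Munteanu \cite{M} takes $\mathbf f=0$ and builds an explicit finite-dimensional feedback for $\mathbf S,\mathbf T$. His theorem states exponential decay, at an unspecified rate, for a modified linearization of \eqref{H}. It assumes a condition on the unstable eigenvalues and
\[
(H_0)\qquad 3\int_0^1\varphi_{tg}^2\,dy\ge1 .
\]
Krstic and Munteanu \cite{KM} obtain every decay rate for the exact two-dimensional linearization, using both components of the wall velocity, the contact angle and the phase flux. The controllability results in \cite{HMT,HMW} also use a source in the concentration equation. With the velocity alone, sufficiently strong mixing drives the mixture to the \emph{homogeneous} state \cite{FFIT}. Bounds on the homogenization of a forced mixture are given in \cite{OT}.

We ask whether the actuators of \cite{M}, or any others acting through the velocity, can bring the nonlinear system to a \emph{layered} state at a prescribed rate, or exactly. The linearization does not decide this. It leaves the horizontal mean of $\varphi$ uncontrolled. However, controls of size $\sqrt\delta$ create a mean vertical flux of size $\delta$, which can compete with an initial error of size $\delta$, and larger controls might do more.

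To state the results, multiply lengths by $\pi$, center the channel, and multiply time by $\pi^4\rho_0\varepsilon$ and the concentration by $\sqrt\sigma$, where
\[
\sigma:=\frac{\alpha}{\pi^2\varepsilon}.
\]
Then $y\in I:=(-\pi/2,\pi/2)$ and
\begin{equation}\label{CH}
\varphi_t+\mathbf u\cdot\nabla\varphi=\Delta\mu,\qquad \mu=-\Delta\varphi+\varphi^3-\sigma\varphi .
\end{equation}
Let $\mathcal O$ be the periodic cell, with $L^2$ norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. Let $H^2_N$ be the space of periodic $H^2$ functions satisfying the Neumann condition. A \emph{stirred solution} on $[0,T]$ is a bounded function $\varphi\in L^2(0,T;H^2_N)\cap C([0,T];L^2)$ such that
\[
\frac d{dt}\langle\varphi,\chi\rangle=\langle\varphi\mathbf u,\nabla\chi\rangle+\langle\mu,\Delta\chi\rangle\qquad\forall\chi\in H^2_N,
\]
for some divergence-free $\mathbf u\in L^2((0,T)\times\mathcal O)$ with zero normal trace. No bound on $\mathbf u$ is imposed. Every weak solution of \eqref{H}--\eqref{BC} with bounded concentration is a stirred solution, whatever the controls.

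A \emph{layered profile} is a nonconstant solution of
\begin{equation}\label{prof}
-\Phi''+\Phi^3-\sigma\Phi=\mu_0\ \text{ in } I,\qquad \Phi'(\pm\pi/2)=0,
\end{equation}
with $\mu_0$ constant. Write $\phi:=\varphi-\Phi$, and let $\Phi^\circ$ be $\Phi$ minus its mean. We consider initial perturbations in the open cone
\[
\mathcal K:=\big\{\phi\in L^2(\mathcal O):\ \langle\phi,\Phi^\circ\rangle<-\tfrac34\|\phi\|\,\|\Phi^\circ\|\big\}.
\]
It contains $-\delta\Phi^\circ$ for all $\delta>0$. These perturbations lower the contrast of the layers and preserve the mass.

\begin{theorem}\label{t1}
Let $\Phi$ be any layered profile and let $M>0$. There are $T_*>0$, independent of the periods, and $r>0$ with the following property. Suppose that a stirred solution on $[0,T]$, $T\le T_*$, satisfies $\|\phi(t)\|_\infty\le M$ and $\|\phi(t)\|\le r$ for all $t$. If $\phi(0)\in\mathcal K$, then
\[
\|\phi(T)\|\ge\tfrac12\|\phi(0)\| .
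\]
If $\phi(0)=\phi(T)=0$, then $\phi\equiv0$.
\end{theorem}

Thus, within this class of trajectories, small-time local exact controllability fails at every layered profile and for all values of the coefficients.

For $\sigma>1$, the \emph{single-interface profile} is the odd increasing solution
\begin{equation}\label{sn}
\Phi(y)=\sqrt2\,\mathsf k\,\frac{2\mathsf K}\pi\operatorname{sn}\Big(\frac{2\mathsf K}\pi y,\mathsf k\Big),\qquad \sigma=(1+\mathsf k^2)\Big(\frac{2\mathsf K}\pi\Big)^2,
\end{equation}
of \eqref{prof} with $\mu_0=0$. Here $\mathsf K$ is the complete elliptic integral of modulus $\mathsf k$. Let $\lambda=\lambda(\sigma)$ be the least eigenvalue, on even functions, of
\begin{equation}\label{B}
Bg:=g''''-(Vg')',\qquad V:=3\Phi^2-\sigma,\qquad g=g''=0\text{ at }\pm\pi/2 .
\end{equation}
It is the free relaxation rate of odd layered perturbations. Let $\sigma_0=2.0046\ldots$ be the value of $\sigma$ for which the elliptic nome is $q=1/25$.

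\begin{theorem}\label{t2}
For all $\sigma$ in an open interval containing $\sigma_0$, the single-interface profile satisfies $(H_0)$, one has $1.948<\lambda<1.961$, and there is $r>0$, independent of the periods, with the following property. Every stirred solution with $\phi(0)\in\mathcal K$ satisfies
\begin{equation}\label{limit}
\|\phi(t)\|\ge\tfrac12e^{-\lambda t}\|\phi(0)\|
\end{equation}
for as long as $\|\phi\|_\infty\le r$.

The exponent is sharp. For small $\delta$, the solution of \eqref{H}--\eqref{BC} with no control, starting from the Poiseuille flow and $\varphi(0)=(1-\delta)\Phi$, satisfies $\|\phi(t)\|_{H^2}\le C\delta e^{-\lambda t}$.
\end{theorem}

This applies to the $2\pi$-periodic channel of \cite{M}, with an antisymmetric profile satisfying $(H_0)$. For these parameters, consider any feedback for $\mathbf S,\mathbf T,\mathbf f$ that keeps small smooth perturbations of zero mass small in $L^\infty$. It may be nonlinear, discontinuous or time-varying. Its decay rate, in the original units, is at most $\pi^4\rho_0\varepsilon\lambda$. In particular, no such feedback stabilizes in finite time. The same holds in two dimensions, so these controls cannot give the nonlinear system the arbitrary rates that the four inputs of \cite{KM} give its linearization.

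The last result shows that such a bound cannot hold for all $\sigma$.

\begin{theorem}\label{t3}
Fix the periods. For all sufficiently large $\sigma$, the single-interface profile admits a time $T_1>0$ with the following property. For every $\theta>0$ there are $\delta_0,C>0$ such that every $\phi(0)\in H^2_N$ with zero mean and $\|\phi(0)\|_{H^2}\le\delta_0$ can be stirred so that
\[
\sup_{[0,T_1]}\|\phi(t)\|_{H^2}\le C\|\phi(0)\|_{H^2}^{1/2},\qquad \|\phi(T_1)\|_{H^2}\le\theta\|\phi(0)\|_{H^2}.
\]
The velocity is smooth and equals the Poiseuille flow near the walls and near $t=0,T_1$.
\end{theorem}

Iteration gives every exponential rate. It also follows that Theorem \ref{t1} does not extend to all times, even with $\frac12$ replaced by a constant depending on $T$. The velocity in Theorem \ref{t3} is produced by a body force; we make no claim there about wall actuation. We do not determine all $\sigma$ for which \eqref{limit} holds, and Theorems \ref{t1} and \ref{t2} say nothing about trajectories that leave the stated neighborhoods.

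Theorems \ref{t1} and \ref{t2} are quadratic obstructions to controllability. For other equations, such obstructions are proved in \cite{C,Ma,BM,G}, with finitely many scalar controls that are small in some norm. Minimal times for large bilinear controls appear in \cite{BCT}. Here the control is an arbitrary velocity field, and the equation has no maximum principle. We know of no earlier obstruction of this kind for \eqref{H}.

The approach is as follows. Integrals of functions of $\varphi$ are unchanged by transport; these are the Casimirs of Arnold's stability method \cite{A}. We choose a time-dependent Casimir whose gradient at $\Phi$ solves the adjoint linearized equation, in the manner of a verification function \cite{Kr}. Its time derivative is then a quadratic form in $\phi$, up to cubic terms, and the velocity does not appear in it. We prove that the form has a sign on each Fourier mode. For Theorem \ref{t1} the sign comes from the log-concavity of $|\Phi'|$, and for Theorem \ref{t2} from an explicit computation. For Theorem \ref{t3} the form changes sign, and we use the power series method of \cite{CC,CRX}.

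\section{Fourier decomposition of the Casimir balance}

Set $p:=\Phi'$ and $L:=-\Delta+V$, with $V$ and $B$ as in \eqref{B}. Then $p''=Vp$. The critical points $-\pi/2=y_0<\dots<y_n=\pi/2$ of $\Phi$ are nondegenerate and equally spaced. The profile extends to a periodic function that is even about each $y_j$. Denote its range by $[a_-,a_+]$.

Let $\mathcal E$ be the space of smooth functions on $\mathbb R$ that are even about every $y_j$. The operator $p^{-1}\partial_y$ maps $\mathcal E$ continuously into itself. Hence each $\psi\in\mathcal E$ equals $\Gamma(\Phi)$ for some $\Gamma\in C^\infty[a_-,a_+]$ depending continuously on $\psi$, with $\Gamma^{(j)}(\Phi)=(p^{-1}\partial_y)^j\psi$.

Let $\psi:[0,T]\to\mathcal E$ be a smooth solution of the backward parabolic equation
\begin{equation}\label{adj}
\psi_t=\psi''''-V\psi''.
\end{equation}
Put $g:=\psi'$ and $m:=g/p$, so that $g_t=Bg$. Write $\psi=\Gamma(t,\Phi)$, and extend $\Gamma(t,s)$ to all real $s$, keeping $\Gamma$ and $\Gamma_t$ of class $C^4$ in $s$, continuously in $t$. On $H^2_N$ we use the norm $\|\phi\|_{H^2}^2=\|\Delta\phi\|^2+\|\phi\|^2$. Define
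\[
\mathcal G(t):=\int_{\mathcal O}\int_{\Phi}^{\varphi(t)}\Gamma(t,s)\,ds,\qquad
Q_g(\phi):=-\langle\Delta(m\phi),L\phi\rangle-\int_{\mathcal O}\Big(3\Phi g'+\frac{Bg}{2p}\Big)\phi^2 .
\]
The form $Q_g$ is linear in $g$.

\begin{lemma}\label{l1}
For a stirred solution with $\|\phi\|_\infty\le M$, one has $\mathcal G'=-Q_g(\phi)+\mathcal N$, where
\begin{equation}\label{N}
|\mathcal N|\le4\sup|\Gamma_{ss}|\,\|\phi\|_\infty\|\Delta\phi\|^2
+C\int_{\mathcal O}|\phi|\,(|\phi|+|\nabla\phi|)\,(|\phi|+|\nabla\phi|+|\Delta\phi|).
\end{equation}
The constant $C$ depends only on $\Phi,\Gamma,M$.
\end{lemma}

\begin{proof}
Integration by parts and $\|D^2\phi\|=\|\Delta\phi\|$ give
\begin{equation}\label{GN}
\|\nabla\phi\|_{L^4}^2\le3\|\phi\|_\infty\|\Delta\phi\| .
\end{equation}
Hence $\Gamma(t,\varphi)\in L^2(0,T;H^2_N)$, while $\varphi_t$ lies in the dual space. The chain rule therefore holds, by mollification in time. The transport term is $\int\mathbf u\cdot\nabla\Theta(t,\varphi)=0$, where $\Theta_s=s\Gamma_s$. Thus
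\[
\mathcal G'=\int_{\mathcal O}\int_\Phi^\varphi\Gamma_t\,ds+\langle\Delta\Gamma(t,\varphi),\,L\phi+3\Phi\phi^2+\phi^3\rangle .
\]
The inner integral is $\psi_t\phi+\frac12m_t\phi^2+O(|\phi|^3)$, with $m_t=Bg/p$. Write $\Gamma(t,\varphi)=\psi+m\phi+\mathcal R$. The terms linear in $\phi$ cancel by \eqref{adj}, and the quadratic terms add up to $-Q_g(\phi)$. Direct differentiation and Taylor's formula give
\[
|\Delta\mathcal R|\le\sup|\Gamma_{ss}|\,\big(|\phi||\Delta\phi|+|\nabla\phi|^2\big)+C|\phi|\,(|\phi|+|\nabla\phi|).
\]
Pairing the first part with $\Delta\phi$ and using \eqref{GN} gives the first term of \eqref{N}. All remaining products are bounded by the second term.
\end{proof}

Expand $\phi$ in real trigonometric functions of $(x,z)$. A mode whose wave vector has length $k$ has its coefficient in $X:=\{\phi\in H^2(I):\phi'(\pm\pi/2)=0\}$. It contributes
\[
Q_g^k(\phi)=\int_I\big(k^2m\phi-(m\phi)''\big)\big(k^2\phi-\phi''+V\phi\big)-\Big(3\Phi g'+\frac{Bg}{2p}\Big)\phi^2 .
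\]
For functions of $y$ alone considered on $I$, we also write $\|\cdot\|$ for the norm of $L^2(I)$, and we set $\|\phi\|_k^2:=\|k^2\phi-\phi''\|^2+\|\phi\|^2$. Call $g$ \emph{coercive} if $Q^k_g\ge c\|\cdot\|_k^2$ on $X$, for some $c>0$ and all $k\ge0$. Then $Q_g\ge c\|\cdot\|_{H^2}^2$ for all periods. Coercivity is stable under small smooth perturbations of $\psi$ and of the profile. If $m>0$ on $\bar I$, interpolation gives, uniformly in $k$,
\begin{equation}\label{Gar}
Q^k_g(\phi)\ge\tfrac12\min m\,\|\phi\|_k^2-C\|\phi\|^2 .
\end{equation}

Both lower bounds end with the following observation. Suppose that two numbers $G_0,G_1$ and two functions $\phi_0\in\mathcal K$, $\phi_1\in L^2(\mathcal O)$ satisfy
\begin{equation}\label{near}
|G_i-\langle\Phi^\circ,\phi_i\rangle|\le\tfrac18\|\Phi^\circ\|\,\|\phi_i\|,\qquad i=0,1.
\end{equation}
Then $G_0\le-\frac58\|\Phi^\circ\|\|\phi_0\|$ and $|G_1|\le\frac98\|\Phi^\circ\|\|\phi_1\|$. Hence, for $b>0$,
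\begin{equation}\label{end}
G_1\le bG_0\quad\Longrightarrow\quad\|\phi_1\|\ge\tfrac12b\|\phi_0\| .
\end{equation}

\medskip
\noindent\textbf{1. The case of small times. Proof of Theorem \ref{t1}.}
We start from the variance, for which $g=p$, and then correct it near the extreme values of $\Phi$.

\begin{lemma}\label{l2}
One has $p'^2-pp''>0$ on $\bar I$.
\end{lemma}

\begin{proof}
At the points $y_j$ this is nondegeneracy. The first integral of \eqref{prof} is $p^2=P(\Phi)$, where $P$ is a quartic with leading coefficient $\frac12$. It is positive on $(a_-,a_+)$ and has simple zeros at $a_\pm$. So its zeros are real, with $r_1<r_2=a_-<r_3=a_+<r_4$. Put $d_i=1/(\Phi-r_i)$. Away from the $y_j$,
\[
4(p'^2-pp'')=P'^2-2PP''=P^2\big[(d_1-d_2)^2+(d_3-d_4)^2-2(d_1+d_2)(d_3+d_4)\big].
\]
This is positive because $d_1,d_2>0>d_3,d_4$.
\end{proof}

\noindent\textbf{Step I.} We show that there are $c_0,\Lambda>0$ such that
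\begin{equation}\label{pen}
Q_p^k(\phi)+\Lambda\sum_{j=0}^n\phi(y_j)^2\ge c_0\|\phi\|_k^2\qquad\forall\phi\in X,\ k\ge0 .
\end{equation}
Since $Bp=(V'p)'$ and $V'=6\Phi p$,
\[
Q_p^k(\phi)=\int_I\phi''^2+V\phi'^2-\Big(V''+V'\frac{p'}p\Big)\phi^2+k^2(2\phi'^2+V\phi^2)+k^4\phi^2 .
\]
Let $\phi=ph$ with $h\in C_c^\infty(I)$, and put $J=ph'=\phi'-(p'/p)\phi$. Then $\phi''-V\phi=J'+p'h'$. Integrating by parts and using $p''=Vp$, we find
\begin{align*}
\int J^2&=\int\phi'^2+V\phi^2,\qquad \int VJ^2=\int V\phi'^2+\Big(V^2+V'\frac{p'}p\Big)\phi^2,\\
\|\phi''-V\phi\|^2&=\int\phi''^2+2V\phi'^2+(V^2-V'')\phi^2=\int J'^2+(2p'^2-pp'')h'^2 .
\end{align*}
These combine into the sum of squares
\begin{equation}\label{sos}
Q_p^k(ph)=\int_IJ'^2+2(p'^2-pp'')h'^2+k^2(\phi'^2+J^2)+k^4\phi^2 .
\end{equation}
By Lemma \ref{l2} and Poincar\'e's inequality for $h$, this is at least $c\|\phi\|^2$. By \eqref{Gar} it is then at least $c\|\phi\|_k^2$, with a smaller $c$. The functions $ph$ are dense in $X_0:=\{\phi\in X:\phi(y_j)=0\ \forall j\}$, so the bound holds on $X_0$.

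For large $k$, \eqref{pen} follows from \eqref{Gar} alone. For bounded $k$, write $\phi=\phi_0+\sum\phi(y_j)e_j$, with $\phi_0\in X_0$ and fixed $e_j\in X$, and apply Young's inequality.

\smallskip
\noindent\textbf{Step II.} We produce the point terms of \eqref{pen} by a small change of Casimir. Choose $\chi\in C_c^\infty(1,2)$ with $12\int\chi(s)s^{-4}ds=1$. For small $\ell>0$ put
\[
d(y)=\min_j|y-y_j|,\qquad n_\ell=\ell^3\chi(d/\ell),
\]
and extend $n_\ell$ to an element of $\mathcal E$. Then $\|n_\ell\|_{C^2}=O(\ell)$. On the support of $n_\ell$ near $y_j$ we have $|p|\asymp\ell$ and $p'/p=(y-y_j)^{-1}+O(\ell)$. Hence
\[
\frac{B(n_\ell p)}{2p}=\frac1{2\ell}\Big(\chi''''(s)+\frac4s\chi'''(s)\Big)\Big|_{s=d/\ell}+O(\ell).
\]
Three integrations by parts give $\frac12\int(\chi''''+4\chi'''/s)\,ds=12\int\chi s^{-4}ds=1$. Since $\|\phi\|_{C^1}\le C\|\phi\|_k$, we obtain, uniformly in $k$,
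\[
Q^k_{n_\ell p}(\phi)=-\sum_jb_j\phi(y_j)^2+O(\ell)\|\phi\|_k^2,
\]
where $b_j=1$ at the walls and $b_j=2$ in the interior. Define
\[
\psi_*:=\Phi^\circ-\Lambda\int_{y_0}^yn_\ell p\ \in\mathcal E .
\]
By \eqref{pen}, $\psi_*'$ is coercive with constant $c_0-O(\ell)$. Write $\psi_*=\Gamma_*(\Phi)$. Then $\Gamma_*''(\Phi)=-\Lambda n_\ell'/p=O(\ell)$. Also $\Gamma_*$ is affine near $a_\pm$, and we extend it affinely.

\smallskip
\noindent\textbf{Step III.} Solve \eqref{adj} on $[0,T_*]$ with $\psi(T_*)=\psi_*$. By uniqueness, $\psi(t)\in\mathcal E$. For fixed $\ell$, $\psi(t)\to\psi_*$ in $C^\infty$ as $T_*\to0$, uniformly in $t$. Extend $\Gamma(t,\cdot)-\Gamma_*$ to $\mathbb R$ by a fixed linear extension operator that is bounded in $C^4$. Choosing first $\ell$ and then $T_*$ small, we have on $[0,T_*]$
\[
Q_g\ge\tfrac34c_0\|\cdot\|_{H^2}^2,\qquad 4M\sup|\Gamma_{ss}|\le\tfrac14c_0,\qquad\|\psi(t)-\Phi^\circ\|\le\tfrac1{16}\|\Phi^\circ\| .
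\]
These choices do not involve the periods.

The integral in \eqref{N} is at most $C\|\phi\|_{L^3}\|\phi\|_{H^2}^2$, and $\|\phi\|_{L^3}\le M^{1/3}r^{2/3}$. For small $r$, Lemma \ref{l1} therefore gives
\[
\mathcal G'\le-\tfrac14c_0\|\phi\|_{H^2}^2 .
\]
This proves the last assertion of the theorem. Moreover, $\mathcal G(t)=\langle\psi(t),\phi(t)\rangle+O(\|\phi(t)\|^2)$. After decreasing $r$, \eqref{near} holds for $\mathcal G(0)$ and $\mathcal G(T)$. We conclude by \eqref{end} with $b=1$. \hfill$\Box$

\medskip
\noindent\textbf{2. The case $\sigma$ near $\sigma_0$. Proof of Theorem \ref{t2}.}
From now on $\Phi$ is the single-interface profile. The next lemma holds for all $\sigma>1$.

\begin{lemma}\label{l3}
The eigenvalue $\lambda$ is positive, and simple among even functions. Its eigenfunction can be chosen so that $\zeta:=-g'>0$ on $(0,\pi/2]$. In particular, $m=g/p>0$ on $\bar I$.
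\end{lemma}

\begin{proof}
Work on $(0,\pi/2)$, with the Dirichlet condition at $0$ and the Neumann condition at $\pi/2$. With $\psi=\int_0^yg$, the eigenvalue problem reads
\begin{equation}\label{eig}
L\zeta=\lambda\psi,\qquad-\psi''=\zeta .
\end{equation}
Since $\Phi>0$ and $L\Phi=2\Phi^3>0$, the principal eigenvalue of $L$ is positive. So $\langle Bg,g\rangle=\langle L\zeta,\zeta\rangle>0$, and both $L^{-1}$ and $(-\partial_y^2)^{-1}$ are strongly positive. The Krein--Rutman theorem for their product gives the claim.
\end{proof}

The main task is to prove that this $g$ is coercive when $\sigma=\sigma_0$.

\smallskip
\noindent\textbf{Step I.} We put the form in symmetric shape. Set
\[
\beta=\frac{m'}m,\qquad\xi=\sqrt m\,\phi\in X,\qquad D\xi=\beta\xi'+\tfrac12\beta'\xi,\qquad
\mathcal H=-\partial_y^2+\tfrac12V-\tfrac14\beta^2 .
\]
The operator $\mathcal H$ is self-adjoint with domain $X$. The first product in $Q^k_g$ equals $((k^2+\mathcal H)\xi)^2-(D\xi+\frac12V\xi)^2$. We also have
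\[
\int V\xi\,D\xi=-\tfrac12\int V'\beta\xi^2,\qquad
\frac{3\Phi g'}m=\tfrac13(V+\sigma)(V-2\sigma)+\tfrac12V'\beta .
\]
The terms containing $V'\beta$ cancel, and
\begin{equation}\label{sym}
Q^k_g(\phi)=\|(k^2+\mathcal H)\xi\|^2-\|D\xi\|^2+\int_IY\xi^2,\qquad
Y=\tfrac23\sigma^2+\tfrac13\sigma V-\tfrac7{12}V^2-\tfrac12\lambda .
\end{equation}
The function $\beta$ now enters only quadratically, so a rough knowledge of it is enough.

\smallskip
\noindent\textbf{Step II.} We estimate $\lambda$ and $\beta$. Write $c_j=\cos jy$ and $s_j=\sin jy$. The Fourier series of $\operatorname{sn}$ and $\operatorname{sn}^2$, and Jacobi's products for $\operatorname{cn}$ and $\operatorname{dn}$ \cite[Ch.~XXI--XXII]{WW}, give
\begin{gather*}
\sigma=1+24\sum_{j\ge1}\frac{jq^j}{1+q^j},\qquad
\Phi=4\sqrt2\sum_{j\ge0}\frac{q^{j+1/2}}{1-q^{2j+1}}s_{2j+1},\\
V=v_0-\sum_{j\ge1}v_jc_{2j},\qquad v_j=\frac{48jq^j}{1-q^{2j}},\qquad v_0=\sum_{j\ge1}v_j-\sigma,\\
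\Big(\log\frac p{\cos y}\Big)'=-4\sum_{j\ge1}\Big(\frac{2q^j}{1-q^{2j}}-\frac{(-q)^j}{1-q^j}\Big)s_{2j}.
\end{gather*}
For $q=1/25$, to five decimals,
\[
\sigma=2.00462,\quad v_0=0.08179,\quad v_1=1.92308,\quad v_2=0.15360,\quad v_3=0.00922,\quad v_4=0.00049,
\]
and $\sum_{j\ge5}v_j<0.00003$. The first coefficients of the last series are $-0.48718$, $-0.00639$, $-0.00077$, $-0.00001$. The inequality $v_0>0$ is the strict form of $(H_0)$.

\begin{lemma}\label{l4}
For $\sigma=\sigma_0$ one has $1.948<\lambda<1.961$. With $\beta_0=0.355s_2$,
\[
|\beta-\beta_0|\le0.02,\qquad|\beta'-\beta_0'|\le0.05 .
\]
\end{lemma}

\begin{proof}
The trial function $\cos y$ gives $0<\lambda\le1+v_0+v_1/2<2.05$. Write $\zeta=\sum_{n\text{ odd}}\zeta_ns_n$, with $\zeta_1=1$ and the convention $\zeta_{-n}=-\zeta_n$. Then \eqref{eig} becomes
\begin{equation}\label{rec}
\Big(n^2+v_0-\frac\lambda{n^2}\Big)\zeta_n-\frac12\sum_{j\ge1}v_j(\zeta_{n-2j}+\zeta_{n+2j})=0 .
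\end{equation}
Insert $\zeta^0=s_1+0.1s_3+0.007s_5$ in the left side. To five decimals, the residuals for $n=3,5,7$ are
\[
0.01717-\lambda/90,\qquad0.00725-0.00028\lambda,\qquad-0.01877 .
\]
The absolute values of those for $n\ge9$ add up to less than $0.0014$. So the residuals for $n\ge3$ have $\ell^1$ norm below $0.045$.

Let $e=\zeta-\zeta^0$, so that $e_1=0$. For $n\ge3$ we have $n^2+v_0-\lambda/n^2-\sum_{j\ge1}v_j\ge\frac34n^2$. Summing \eqref{rec} in absolute value over $n\ge3$ gives
\begin{equation}\label{err}
\sum n^2|e_n|\le0.06 .
\end{equation}
The equation with $n=1$ reads
\[
\lambda=1+v_0+\tfrac12v_1-\tfrac12\sum_{j\ge1}(v_j-v_{j+1})\zeta_{2j+1}.
\]
By \eqref{err}, $|\lambda-1.95435|\le0.006$.

Next put $\tilde g=g/\cos y=\sum(\zeta_n/n)\,c_n/c_1$. The function $c_n/c_1$ and its first two derivatives are bounded by $n$, $n^2/2$ and $n^3/3$. Hence $\tilde g=\tilde g^0+\tilde e$, where
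\[
\tilde g^0=1+\tfrac1{30}(2c_2-1)+0.0014(2c_4-2c_2+1),\qquad|\tilde e|\le0.0067,\quad|\tilde e'|\le0.01,\quad|\tilde e''|\le0.02 .
\]
In particular $\tilde g\ge0.89$ and $|\tilde g'|\le0.15$. Take $b=-0.132s_2-0.007s_4$. To five decimals,
\[
(\tilde g^0)'-b\tilde g^0=0.00009s_2-0.00021s_4+0.00041s_6+0.00001s_8 .
\]
So $\rho=\tilde g'-b\tilde g$ satisfies $|\rho|\le0.012$ and $|\rho'|\le0.027$. It follows that $|\rho/\tilde g|\le0.014$ and $|(\rho/\tilde g)'|\le0.033$. Finally,
\[
\beta-\beta_0=\frac\rho{\tilde g}+\Big[b-\Big(\log\frac p{\cos y}\Big)'-\beta_0\Big].
\]
The bracket is $0.00018s_2-0.00061s_4+0.00077s_6+\cdots$. It is bounded by $0.002$, and its derivative by $0.008$.
\end{proof}

\noindent\textbf{Step III.} We prove coercivity at $\sigma_0$. Below, $[a]$ denotes a function bounded in absolute value by $a$. Lemma \ref{l4} and the series for $V$ give
\begin{align}
\tfrac12V-\tfrac14\beta^2&=0.025-0.9615c_2-0.061c_4-0.005c_6+[0.005],\label{W}\\
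Y+\tfrac12\lambda&=1.6442-1.2746c_2-1.1770c_4-0.1781c_6-0.0175c_8+[0.002].\notag
\end{align}
Therefore
\begin{equation}\label{Y}
Y\ge0.64-1.275c_2-1.177c_4-0.178c_6 .
\end{equation}
Let $D_0$ be $D$ with $\beta_0$ in place of $\beta$. Integration by parts gives
\[
\|D_0\xi\|^2=0.355^2\int s_2^2\xi'^2+\big(\tfrac12-\tfrac32c_4\big)\xi^2 .
\]
Also $\|(D-D_0)\xi\|\le0.02\|\xi'\|+0.025\|\xi\|$. Using $(a+b)^2\le\frac{10}9a^2+10b^2$, we obtain
\begin{equation}\label{D}
\|D\xi\|^2\le0.16\|\xi'\|^2+\int(0.081-0.21c_4)\xi^2 .
\end{equation}

The form \eqref{sym} separates even and odd functions. By \eqref{W}, the trial function $1+c_2/4$ shows that the lowest even eigenvalue of $\mathcal H$ is below $-0.08$. The potential \eqref{W} exceeds $-1.01$, so all other even eigenvalues exceed $2.99$. Hence every even eigenvalue $E$ satisfies
\[
(k^2+E)^2\ge2.9(E+0.08)\qquad\forall k\ge0 .
\]
For odd eigenvalues we use the inequality
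\[
(k^2+E)^2\ge2.9E-1.45^2\ge2.9(E+0.08)-2.34,
\]
which holds for all real $E$ and $k$. Combining these with \eqref{sym}, \eqref{W}, \eqref{Y} and \eqref{D} gives
\begin{equation}\label{sec}
Q^k_g(\phi)\ge2.74\|\xi'\|^2+\int R\xi^2-\begin{cases}0,&\xi\text{ even},\\2.34\|\xi\|^2,&\xi\text{ odd},\end{cases}
\end{equation}
where $R=0.848-4.063c_2-1.144c_4-0.1925c_6$.

Take $\omega=0.754s_2+0.035s_4+0.007s_6$. Then
\[
2.74(\omega'-\omega^2)=-0.7806+4.0589c_2+1.1480c_4+0.1874c_6+0.0161c_8+[0.001].
\]
Thus $R+2.74(\omega'-\omega^2)\ge0.03$. Since $\omega$ vanishes at the walls,
\[
2.74\|\xi'\|^2+\int R\xi^2\ge2.74\|\xi'+\omega\xi\|^2+0.03\|\xi\|^2 .
\]
For odd $\xi$ we have, in addition,
\[
\|\xi'+\omega\xi\|^2=\|\xi'+\omega\xi-\xi\cot y\|^2+\int(1+2\omega\cot y)\xi^2\ge\|\xi\|^2,
\]
because $\omega\cot y\ge0$. In both cases \eqref{sec} yields
\[
Q^k_g(\phi)\ge0.03\int_Im\phi^2\qquad\forall k\ge0 .
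\]
By \eqref{Gar}, $g$ is coercive.

\smallskip
\noindent\textbf{Step IV.} Let $\psi=\int_0^yg=\sum\zeta_ns_n/n^2$. By \eqref{err}, its coefficients after the first add up in absolute value to less than $0.013$. For $\Phi$, normalized to have first coefficient $1$, that sum is less than $0.041$. After multiplying $g$ by a positive constant, we therefore have $\|\psi-\Phi\|<\frac1{16}\|\Phi\|$. Note that $\Phi^\circ=\Phi$.

Since $\lambda$ is simple, $\lambda$ and $g$ depend smoothly on $\sigma$. So this inequality, coercivity, $(H_0)$ and the bounds on $\lambda$ all persist on an open interval around $\sigma_0$.

Write $\psi=\Gamma(\Phi)$, extend $\Gamma$, and put $G(t)=\int_{\mathcal O}\int_\Phi^{\varphi(t)}\Gamma(s)\,ds$. By \eqref{eig}, $e^{\lambda t}\psi$ solves \eqref{adj}. Apply Lemma \ref{l1} to $e^{\lambda t}\Gamma$. Every term in its proof carries the factor $e^{\lambda t}$, so
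\[
G'+\lambda G\le-(c-C\|\phi\|_\infty)\|\phi\|_{H^2}^2\qquad\text{when }\|\phi\|_\infty\le1,
\]
with $c,C$ independent of time and of the periods. For small $r$ we get $G(t)\le e^{-\lambda t}G(0)$. Also $|G-\langle\psi,\phi\rangle|\le C\|\phi\|^2\le C'r\|\Phi\|\|\phi\|$, so \eqref{near} holds after decreasing $r$. Now \eqref{end} gives \eqref{limit}.

It remains to prove sharpness. For a layered concentration the capillary force is a gradient, so the Poiseuille flow persists. With the datum $(1-\delta)\Phi$, the concentration stays odd and solves the one-dimensional Cahn--Hilliard equation. Integration in $y$ conjugates its linearization on odd functions to $g_t=-Bg$ on even functions. The linear semigroup is thus $O(e^{-\lambda t})$ in $H^2$. The nonlinearity is at least quadratic from $H^2_N$ to $L^2$, and Duhamel's formula gives $\|\phi(t)\|_{H^2}\le C\delta e^{-\lambda t}$ for small $\delta$. \hfill$\Box$

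\medskip
\noindent\textbf{3. The case of large $\sigma$. Proof of Theorem \ref{t3}.}
Let $\mathcal D$ be the space of trigonometric polynomials in $(x,z)$ with zero horizontal mean and coefficients in $C_c^\infty(I)$. Denote by $g_1$ the eigenfunction of Lemma \ref{l3}.

\begin{lemma}\label{l5}
For fixed periods and large $\sigma$, there is $\eta_*\in\mathcal D$ with $Q_{g_1}(\eta_*)<0$.
\end{lemma}

\begin{proof}
Multiply lengths by $\sqrt\sigma$ and divide $\Phi$ by $\sqrt\sigma$. Up to a positive factor, $Q$ keeps its expression, now with $\sigma=1$. Let the original $\sigma$ tend to infinity. The interval exhausts $\mathbb R$, the profile tends to $\tanh(y/\sqrt2)$ in $C^\infty_{loc}$, and the lowest nonzero wave number tends to zero. The trial function $\cos y$ gave $\lambda\le1+2\sigma$ before rescaling, so the rescaled eigenvalue $\lambda/\sigma^2$ also tends to zero.

Normalize $g_1(0)=1$. Then $0\le g_1\le1$, and $\zeta=-g_1'$ is nonnegative with integral $1$ on the right half of the interval. By \eqref{eig}, $L\zeta\to0$ locally uniformly, and $\zeta(0)=0$. The integral bound forces $\zeta'(0)$ to stay bounded. Every limit of $\zeta$ is therefore an odd integrable solution of the limiting equation $L\zeta=0$. The odd solutions are multiples of $p\int_0^yp^{-2}$, which grows exponentially. So the limit is zero, and $g_1\to1$ in $C^\infty_{loc}$.

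For $g=1$, $k=0$ and $h\in C_c^\infty(\mathbb R)$, the limiting form is
\[
Q^0_1(ph)=\int h''(ph''+2p'h')=\int p\,(h''^2-Vh'^2).
\]
As $y\to+\infty$, we have $p\sim ce^{-\sqrt2y}$ and $V\to2$. Take $h=e^{y/\sqrt2}\chi(y/N)$ with $0\ne\chi\in C_c^\infty(1,2)$. The integral is $cN(-\frac34+o(1))\int\chi^2$, which is negative for large $N$. Fix such an $N$. For large $\sigma$, we may take for $\eta_*$ the product of $ph$ with the lowest cosine in $x$.
\end{proof}

\noindent\textbf{Step I.} We expand the solution to second order. Let $\mathcal A=-\Delta L+U\partial_x$. For a smooth function $\phi_1(t)$ with values in a finite-dimensional subspace of $\mathcal D$, set
\[
v=-\frac{(\partial_t+\mathcal A)\phi_1}p .
\]
Let $\mathbf v[\phi_1]$ have vertical component $v$ and horizontal part $-\nabla_{x,z}\Delta_{x,z}^{-1}v_y$. This field is smooth, divergence-free and zero near the walls.

Take two such functions $\phi_1$ and $\xi$ on $[0,T]$. Let both vanish near $t=0$, and let $\phi_1$ also vanish near $t=T$. Use
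\[
\mathbf u=(U,0,0)+\sqrt\delta\,\mathbf v[\phi_1]+\delta\,\mathbf v[\xi],\qquad\phi(0)=\delta\hat\phi,\quad\|\hat\phi\|_{H^2}\le1 .
\]
The nonlinearity of \eqref{CH} is polynomial from $H^2_N$ to $L^2$. By the implicit function theorem applied to Duhamel's formula,
\[
\phi=\sqrt\delta\,\phi_1+\delta\phi_2+O(\delta^{3/2})\quad\text{in }C([0,T];H^2),
\]
uniformly in $\hat\phi$. Here
\begin{gather*}
\phi_2(T)=e^{-T\mathcal A}\hat\phi+\xi(T)+\mathcal B(\phi_1),\\
\mathcal B(\phi_1)=\int_0^Te^{-(T-t)\mathcal A}\big(3\Delta(\Phi\phi_1^2)-\mathbf v[\phi_1]\cdot\nabla\phi_1\big)\,dt .
\end{gather*}
The terms of order $\delta$ in Lemma \ref{l1} give, for every solution of \eqref{adj},
\begin{equation}\label{dual}
\langle\psi(T),\mathcal B(\phi_1)\rangle=-\int_0^TQ_{g(t)}(\phi_1(t))\,dt .
\end{equation}
By density and parabolic smoothing, this holds for all $\psi(T)\in L^2(I)$.

\smallskip
\noindent\textbf{Step II.} We show that, for large $T$, the vectors $\xi(T)+\mathcal B(\phi_1)$ are dense among the $L^2$ functions of zero mean. Since $\xi(T)\in\mathcal D$ is arbitrary, only the horizontal mean of $\mathcal B(\phi_1)$ matters.

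For $0<t<T$ and $\eta\in\mathcal D$, define a layered function $Z(t,\eta)$ by
\[
\langle\psi(T),Z(t,\eta)\rangle=-Q_{g(t)}(\eta)\qquad\forall\psi(T)\in L^2(I).
\]
It has zero mean and is continuous in $t$ with values in $L^2$. Take $\phi_1=\sum a_i(t)\eta_i$, where the $a_i$ are narrow bumps with disjoint supports. By \eqref{dual}, the horizontal means of $\mathcal B(\phi_1)$ approximate every element of the convex cone generated by the $Z(t,\eta)$.

Suppose this cone is not dense. The Hahn--Banach theorem gives a nonconstant $\psi(T)\in L^2(I)$ such that
\begin{equation}\label{sep}
Q_{g(t)}(\eta)\ge0\qquad\forall\,0<t<T,\ \eta\in\mathcal D .
\end{equation}
Letting the wave number tend to infinity shows that $g(t)\ge0$. Condition \eqref{sep} is invariant under $g(y)\mapsto g(-y)$. So we may replace $g$ by its even part, which is nonzero.

Expand $g(T-\tau)=\sum\gamma_je^{-\lambda_j\tau}g_j$ in the orthonormal even eigenfunctions of $B$, with $\lambda=\lambda_1<\lambda_2\le\cdots$. We have $\|g_j'\|_\infty\le C\lambda_j$, $g_j(\pm\pi/2)=0$ and $g_1\ge c\cos y$. Hence $|g_j|\le C\lambda_jg_1$. Integrate this inequality against $g(T-\tau)\ge0$ and let $\tau\to0$. We get $|\gamma_j|\le C\lambda_j\gamma_1$, and in particular $\gamma_1>0$. Therefore
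\[
\big\|\gamma_1^{-1}e^{\lambda\tau}g(T-\tau)-g_1\big\|_{C^4}\le C\sum_{j\ge2}\lambda_j^3e^{-(\lambda_j-\lambda)\tau},
\]
with $C$ independent of $T$ and of $\psi(T)$. For large $T$ and $\tau=T/2$, Lemma \ref{l5} gives $Q_{g(T/2)}(\eta_*)<0$. This contradicts \eqref{sep}.

\smallskip
\noindent\textbf{Step III.} Fix such a $T$ and put $T_1=T+1$. The image under $e^{-T\mathcal A}$ of the zero-mean unit ball of $H^2_N$ is precompact in $L^2$. So for any $\theta'>0$, finitely many pairs $(\phi_1,\xi)$ suffice to obtain $\|\phi_2(T)\|<\theta'$ for every $\hat\phi$ in that ball. Cutting off $\mathbf v[\xi]$ near $t=T$ changes $\phi_2(T)$ as little as we like.

Use the Poiseuille flow on $[T,T_1]$. The same expansion and parabolic smoothing give
\[
\|\phi(T_1)\|_{H^2}\le C_0\theta'\delta+O(\delta^{3/2}),\qquad\sup_{[0,T_1]}\|\phi\|_{H^2}=O(\sqrt\delta),
\]
with $C_0$ independent of $\theta'$. Take $\theta'=\theta/(2C_0)$, $\delta=\|\phi(0)\|_{H^2}$ and $\delta_0$ small. \hfill$\Box$

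\end{document}
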